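# PREFETCHING IN THE WORST CASE AT THE OPTIMAL RATE AND IN CONSTANT TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prefetcher has to predict page requests accurately, and it has very little time in which to do so. Krishnan and Vitter [*SIAM J. Comput.*, 27 (1998), pp. 1617–1636] gave a prefetcher that spends constant expected time per page and, on every sequence, approaches the fault rate of the best finite state prefetcher. Their bound on the excess fault rate after $n$ requests decays no faster than $(\log\log n)/\sqrt{\log n}$. They asked whether it can be improved without losing the optimal running time.

In this paper we reduce the excess to the optimal order $1/\sqrt n$ and make the running time constant in the worst case. With $\alpha$ pages and cache size $k$, one prefetcher achieves expected excess
$$O\left(\sqrt{\frac{(\alpha-k)\,s\log 2s}{n}}\right)+\frac{(2s)^{O(s\alpha)}}{\sqrt n\,\log 2n}$$
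over the best $s$-state prefetcher, for all $s$ and $n$ at once. The first term is optimal for every $s\ge2$, even with unlimited computation. Under a cryptographic hypothesis, the coefficient of the second term is optimal for polynomial-time prefetchers, up to the constant in its exponent. We also obtain the optimal rate of almost sure convergence.

**Key words.** prefetching, caching, finite state prefetchers, fault rate, universal prediction, regret

**AMS subject classifications.** 68W27, 68Q25, 68Q32, 68P20

## 1. Introduction.

An application can use a page only when the page is in a small, fast *cache*. A request for any other page causes a *page fault* and a wait for slow memory. The system can often avoid the wait by using the idle time between requests to load the pages that it expects to need. In *pure prefetching* there is enough idle time to replace the whole cache. Before each request the prefetcher names $k$ of the $\alpha$ pages, and it faults if the requested page is not among them.

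We study online pure prefetching with no assumption about the origin of the requests. There are two costs to minimize: the fraction of requests that fault, and the time spent choosing the pages.

**1.1. Analysis technique.** An offline prefetcher never faults, so a weaker benchmark is needed. Krishnan and Vitter [16], extending the work of Feder, Merhav, and Gutman [10] on binary sequences, use the best finite state prefetcher (FSP) with $s$ states, chosen in hindsight. Their algorithm $P$ is built on the Lempel–Ziv tree. They compare it with the FSP through an $m$th-order Markov prefetcher and obtain excess fault rate $O(\sqrt{(\log s)/(m+1)})+\delta(n,m)$, where $\delta(n,m)=O((\log\log n)/\sqrt{\log n})$ for fixed $m$.

The one-state case has since been settled under the name of no-regret caching. For $\alpha\ge 2k$ the optimal excess is $\Theta(\sqrt{k/n})$ [6, 17], and it can be achieved in asymptotically constant amortized time [5]. For general $s$, Joshi and Sinha [14] combine a no-regret policy with Markov contexts and the Lempel–Ziv tree. They too pass through Markov prefetchers, as does recent work on richer classes of automata [9]. There are $\alpha^m$ contexts of order $m$, so this approach is confined to $m=O(\log n)$ and gives no bound below order $1/\sqrt{\log n}$.

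If time is ignored, the rate $1/\sqrt n$ is classical: one applies exponential weighting to all $s$-state machines [8]. This takes $s$ as input and simulates $(2s)^{\Theta(s\alpha)}$ machines at every request. It is not enough to examine a few machines at a time in the usual way, because the state of a machine may depend on the entire past. The same loss of state is the obstacle in the bandit model of Feige, Koren, and Tennenholtz [11], where it forces an inverse polylogarithmic rate. We know of no earlier constant-time prefetcher, even for $\alpha=2$, whose excess over every FSP is proved to decay as a power of $n$.

**1.2. This paper.** Our main contribution is a prefetcher $P^*$ *that converges at the optimal rate against FSPs of every size and uses constant worst-case time per prefetched page*. This answers the question about convergence bounds in [16, section 7].

Section 2 states the results. Section 3 describes the core algorithm $H_s$, which competes with all $s$-state machines while simulating very few of them, and section 4 analyzes it. In section 5 we combine these algorithms to get $P^*$. Section 6 gives the constant-time implementation, and section 7 concludes. The lower bounds that certify optimality are in the appendices.

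## 2. Analysis model and main results.

The pages form the alphabet $A=\{0,\dots,\alpha-1\}$, and $1\le k<\alpha$. The request sequence $\sigma$ is arbitrary but fixed in advance, and $\sigma_1^n$ denotes its first $n$ requests. We write $\log$ for the logarithm to base 2 and put
$$\beta=1-k/\alpha,\qquad D_s=s\alpha\log(2s).$$
Implied constants are absolute unless stated otherwise. Time is measured on a RAM with words of $O(\log(t+\alpha))$ bits at request $t$, unit-cost integer arithmetic, and random words. The assumption of logarithmic word length is also made in [16, section 6].

DEFINITION 1. *An FSP has a finite set $S$ of states, a start state, a transition function $g:S\times A\to S$, and for each $z\in S$ a set $K(z)$ of $k$ pages that it holds while in state $z$. The class of FSPs with at most $s$ states is $\mathcal F(s)$.*

Allowing $K(z)$ to be random, as in [16], does not change the optimum on any sequence.

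DEFINITION 2. *Let $X_Q(\sigma_1^n)$ be the number of faults of a prefetcher $Q$ on $\sigma_1^n$, and let $Opt_s(\sigma_1^n)=\min_{F\in\mathcal F(s)}X_F(\sigma_1^n)$. The excess fault rate of $Q$ is the random variable*
$$Excess_Q(s,\sigma_1^n)=\frac{X_Q(\sigma_1^n)-Opt_s(\sigma_1^n)}{n}.$$

The quantity $Opt_s$ is nonincreasing in $s$ and superadditive under concatenation of sequences. Holding the $k$ most frequent pages shows that $Opt_s(\sigma_1^n)\le\beta n$. We also have $\beta D_s\ge1$ and $2D_s\le D_{2s}\le4D_s$.

We first treat a known number of states and a known horizon $N=2^\lambda$. Throughout, $\lambda$ is an integer that is at least a sufficiently large absolute constant $\lambda_0$. We call $s$ *admissible* if it is a power of 2 and $D_s\le\lambda/8$.

THEOREM 1. *For admissible $s$, every $t\le N$, and every sequence, the prefetcher $H_s$ satisfies*
$$\mathbf E\,X_{H_s}(\sigma_1^t)\le Opt_s(\sigma_1^t)+O\big(2^{8D_s}\lambda^9\sqrt N\big).$$
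*It simulates only $O(\lambda/D_s)$ machines at any time.*

The bound $O(\lambda/D_s)$ is what lets us run $H_s$ for all admissible $s$ together in constant time. The resulting prefetcher $P^*$ is given only $\alpha$ and $k$.

THEOREM 2. *There is an absolute constant $C$ such that the following hold for every request sequence.*

(a) *For all $s\ge1$ and $n\ge1$,*
$$\mathbf E\,Excess_{P^*}(s,\sigma_1^n)\le C\sqrt{\frac{\beta D_s}{n}}+\frac{2^{CD_s}}{\sqrt n\,\log 2n}.\tag{1}$$

(b) *Almost surely, for all $s\ge1$,*
$$\limsup_{n\to\infty}\frac{Excess_{P^*}(s,\sigma_1^n)}{\sqrt{\beta(\log\log n)/n}}\le C.\tag{2}$$

THEOREM 3. *Prefetcher $P^*$ selects each cache in $O(1)$ worst-case time and lists its pages in $O(k)$ time.*

The bound (1) says nothing when $s$ is large compared with $\log n$, where Lempel–Ziv methods still give a guarantee. That guarantee can be kept by taking $Q=P$ in the next statement.

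COROLLARY 1. *Any online prefetcher $Q$ can be built into $P^*$, at the cost of running $Q$ and $O(k)$ further time per request. Theorem 2 still holds, and the expected fault rate of $P^*$ exceeds that of $Q$ by $O(1/\sqrt n)$.*

The first term of (1) and the rate in (2) cannot be improved by any amount of computation.

THEOREM 4. *There is an absolute constant $c>0$ such that the following hold for every online prefetcher $Q$.*

(a) *For all $s\ge2$ and $n\ge1$, some sequence has $\mathbf E\,Excess_Q(s,\sigma_1^n)\ge c\min\{\beta,\sqrt{\beta D_s/n}\}$.*

(b) *For some sequence, the limit superior in* (2)*, with $Q$ in place of $P^*$, is almost surely at least $c$, already for $s=1$.*

The second term of (1) reflects the cost of efficiency. Our last result, which is the only conditional one, assumes exponentially secure weak pseudorandom functions with formulas of polynomial size. The precise statement is Hypothesis H in Appendix B.

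THEOREM 5. *Assume Hypothesis H. Fix $\alpha$, $k$, and a prefetcher $Q$ that serves $n$ requests in time polynomial in $n$. For all large $s$ there are $n\ge2^{\Omega(D_s)}$ and a sequence with $\mathbf E\,Excess_Q(s,\sigma_1^n)\ge D_s^{-O(1)}$. The implied constants depend on the hypothesis and on the degree of the polynomial.*

Under this hypothesis, therefore, $2^{CD_s}$ in (1) cannot be replaced by $2^{o(D_s)}$.

## 3. The prefetching algorithm $H_s$.

Fix an admissible $s$. A *machine* is a pair $(g,K)$ on the states $\{0,\dots,s-1\}$, with no start state. It can be written in $s\alpha\log s+s\alpha=D_s$ bits. Letting invalid codes stand for a default machine, we get a list of $M=2^{D_s}$ machines that contains them all.

*Example 1.* Let $\alpha=2$, and let the state of a machine be the parity of the number of 1's seen so far. If we stop simulating the machine, no window of recent requests will tell us its state. We can resume the simulation from both states and treat the two runs as competing advisers. Over $B$ steps this costs on the order of $\sqrt B$ extra faults.

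The example suggests cutting time into blocks and trying one machine per block. Short blocks pay the cost of resuming too often, while long blocks make each bad choice of machine expensive. We therefore use layers with growing block lengths, each of which tries only to improve on the layer below. A bad choice then costs no more than the excess of the lower layer.

Using one algorithm to narrow the range of losses seen by the next is the width reduction of Peng and Zhang [19], developed further in [1, 18] for learning from experts in small space. In particular, Peng and Rubinstein [18] obtain nearly square-root regret while watching polylogarithmically many experts. We must also handle unknown states, and we can afford to watch only $O(\log N/\log M)$ machines.

**Rounds.** Cut the requests into *batches* of length $h=M\lambda^2$. Batch 1 is served with a fixed cache. To leave time for computation we interleave two copies of one procedure, as in delayed prediction [23]. The *rounds* of the first copy are the pairs of batches $(1,2),(3,4),\dots$, and those of the second are $(2,3),(4,5),\dots$. A copy *waits* in the first batch of its round and *serves* the second. We now describe one copy.

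DEFINITION 3. *An* action *for a round is a pair $(F,z)$: start machine $F$ in state $z$ at the beginning of the round, and use its caches in the served batch. The* loss *of the action is the number of faults in that batch divided by $h$. A* run *of $F$ on an interval $I$ of rounds is the sequence of actions obtained by starting $F$ in some state at the beginning of $I$ and letting it continue. Let $L_F(I)$ be the least total loss of the $s$ runs of $F$ on $I$, and let $L(I)=\min_FL_F(I)$.*

If $I$ is partitioned into intervals $J$, then
$$L_F(I)\ge\sum_JL_F(J),\qquad L(I)\ge\sum_JL(J).\tag{3}$$

We write $\mathrm{EW}(\theta)$ for exponential weighting. It draws an option with probability proportional to $(1+\theta)^Y$, where $Y$ is the total reward given to that option so far.

**Layers.** Put $\Lambda=4\lambda$ and $q=32M\Lambda$. Let $m^*$ be the least integer with $q^{6m^*}\ge N$. There are layers $G_0,G_1,\dots,G_{2m^*}$. Each proposes an action in every round, and the proposal of the top layer is carried out. We write $G(I)$ for the total loss of the proposals of layer $G$ on $I$.

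Layer $G_0$ always proposes the same action. For $0\le m<m^*$, layers $G_{2m+1}$ and $G_{2m+2}$ have *scale* $m$, with parameters
$$B=q^{6m},\qquad R=q^{3m+4}.$$
They divide the rounds into consecutive *blocks* of $B$ rounds, and the blocks into *superblocks* of $q^6$ blocks. Thus a superblock of scale $m$ is a block of scale $m+1$. A layer $G'$ lying directly above $G$ works as follows, using its own random bits.

1. At the start of each superblock, it restarts $\mathrm{EW}(q^{-2})$ over the $M$ machines.
2. At the start of each block $J$, it draws a *leader* $F_J$ from the current distribution $p_J$ of that rule. It independently draws a uniformly random *scout* $F'_J$.
3. Within $J$, it chooses its proposals by a fresh $\mathrm{EW}(B^{-1/2})$ with $s+1$ options: the proposal of $G$ and the $s$ runs of $F_J$ on $J$. In each round, every option receives reward 1 minus its loss.
4. At the end of $J$, it gives the scout the reward $y_J(F'_J)$ and every other machine the reward 0, where
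$$y_J(F)=\min\Big\{1,\ \frac{\max\{0,\ G(J)-L_F(J)\}}{2R}\Big\}.$$

A layer simulates only its leader and its scout. Since $\log q\ge D_s$ and $\lambda/D_s\ge8$, we have
$$2m^*\le\frac{\lambda}{3D_s}+2\le\frac{\lambda}{D_s}.\tag{4}$$
This proves the last assertion of Theorem 1.

## 4. Known number of states: $H_s$ vs. $\mathcal F(s)$.

In this section we prove the fault bound of Theorem 1 in two steps. We first show that a layer removes nearly all of the excess of the layer below it. We then show that two layers per scale keep the excess proportional to the square root of the block length.

**4.1. One layer removes most of the excess.** For a given $0<\theta\le1$ and nonnegative $U,V$, write $U\succeq V$ if $U\ge(1-\theta)V-\Lambda/\theta$. The following estimates are standard; see [3, 8].

LEMMA 1. (i) *Suppose $\mathrm{EW}(\theta)$ has at most $e^\Lambda$ options, distributions $p_i$, and reward vectors $y_i$ with entries in $[0,1]$. Then $\sum_i\langle p_i,y_i\rangle\succeq\sum_iy_i(j)$ for every option $j$.*

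(ii) *Let $Y_1,\dots,Y_T\in[0,1]$ be adapted to a filtration, with conditional means $\mu_i$ given the past. Each of the relations $\sum Y_i\succeq\sum\mu_i$ and $\sum\mu_i\succeq\sum Y_i$ fails with probability at most $e^{-\Lambda}$.*

*Proof.* Both $\ln(1+\theta)$ and $1-e^{-\theta}$ are at least $\theta(1-\theta)$. For $y\in[0,1]$, convexity gives $(1+\theta)^y\le1+\theta y$ and $e^{-\theta y}\le1-(1-e^{-\theta})y$.

For (i), the logarithm of the total weight starts at no more than $\Lambda$ and grows by at most $\theta\langle p_i,y_i\rangle$ in step $i$. It ends at no less than $\ln(1+\theta)\sum_iy_i(j)$.

For (ii), the same inequalities show that $\exp(\theta(1-\theta)\sum\mu_i-\theta\sum Y_i)$ and $\exp(\theta(1-\theta)\sum Y_i-\theta\sum\mu_i)$ are supermartingales starting at 1. Apply Markov's inequality. □

We analyze $T=q^{6m^*}$ rounds. Since $M\le N^{1/8}$, we have $T<q^6N\le N^2$.

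LEMMA 2. *With probability at least $1-1/N$, the following hold for every layer $G'$ and the layer $G$ below it. For every block $J$ of $G'$,*
$$G'(J)\le\min\{G(J),L_{F_J}(J)\}+3\Lambda\sqrt B.\tag{5}$$
*For every superblock $I$, if $F$ is the first machine with $L_F(I)=L(I)$, then*
$$\sum_{J\subset I}y_J(F_J)\ge(1-4q^{-2})\sum_{J\subset I}y_J(F)-4M\Lambda q^2.\tag{6}$$

*Proof.* Condition on the random bits of all layers below $G'$. This fixes the losses of $G$ and all the vectors $y_J$.

For (5), take $\theta=B^{-1/2}$ and apply Lemma 1(ii) and then Lemma 1(i). The reward collected in $J$ is at least $(1-2\theta)$ times that of the best option, minus $2\Lambda/\theta$. It therefore falls short of the best option by at most $2\theta B+2\Lambda/\theta\le3\Lambda\sqrt B$.

For (6), take $\theta=q^{-2}$. Let $\hat y_J$ be the reward vector actually given in step 4. Its conditional mean before the draws for $J$ is $y_J/M$. Lemma 1(ii) gives
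$$\sum_Jy_J(F_J)\succeq\sum_J\langle p_J,y_J\rangle.$$
Parts (ii), (i), and (ii), in that order, give
$$\frac1M\sum_J\langle p_J,y_J\rangle\ \succeq\ \sum_J\langle p_J,\hat y_J\rangle\ \succeq\ \sum_J\hat y_J(F)\ \succeq\ \frac1M\sum_Jy_J(F).$$
Together these imply $\sum_Jy_J(F_J)\ge(1-\theta)^4\sum_Jy_J(F)-4M\Lambda/\theta$, and (6) follows.

We used Lemma 1(ii) at most $4T$ times in each of at most $\lambda$ layers. The total failure probability is at most $4\lambda N^2e^{-4\lambda}\le1/N$. □

Write $\Delta_G(I)=G(I)-L(I)$ for the excess of layer $G$ on $I$.

LEMMA 3. *Assume the event of Lemma 2. Suppose that $\Delta_G(J)\le2R$ for every block $J$ of the layer $G'$ above $G$. Then every superblock $I$ of $G'$ satisfies*
$$\Delta_{G'}(I)\le4q^{-2}\Delta_G(I)+11M\Lambda q^2R.$$

*Proof.* By hypothesis, the truncation at 1 in the definition of $y_J$ has no effect. Hence (5) reads
$$G'(J)\le G(J)-2R\,y_J(F_J)+3\Lambda\sqrt B.$$
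For the machine $F$ of (6), inequality (3) gives $2R\sum_Jy_J(F)\ge G(I)-L_F(I)=\Delta_G(I)$. Summing over the $q^6$ blocks of $I$ and using (6), we get
$$\Delta_{G'}(I)\le\Delta_G(I)-(1-4q^{-2})\Delta_G(I)+8M\Lambda q^2R+3\Lambda q^6\sqrt B.$$
The lemma follows because $q^6\sqrt B=q^2R$. □

**4.2. Two layers per scale suffice.** Assume the event of Lemma 2. We claim that for $0\le m\le m^*$ and every block $J$ of scale $m$,
$$\Delta_{G_{2m}}(J)\le q^{3m+4}.\tag{7}$$
For $m=0$ a block is one round, whose loss is at most 1.

Suppose (7) holds for some $m<m^*$, so that its right side is $R$. By (5), every block $J$ of scale $m$ has $\Delta_{G_{2m+1}}(J)\le R+3\Lambda\sqrt B\le2R$. Thus Lemma 3 applies to both layers of scale $m$. Let $I$ be a superblock of that scale. By (3), $\Delta_{G_{2m}}(I)\le q^6R$. Two applications of Lemma 3 give
$$\Delta_{G_{2m+2}}(I)\le16q^{-4}\cdot q^6R+22M\Lambda q^2R\le32M\Lambda q^2R=q^3R.$$
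This is (7) for $m+1$.

*Proof of Theorem 1.* Extend $\sigma_1^t$ arbitrarily so that each copy has $T$ rounds, and count no faults after request $t$. This does not affect the actions used on $\sigma_1^t$, since an action depends only on earlier rounds. The analysis above applies to these truncated losses.

Let $I$ consist of all $T$ rounds of a copy. By (7), the excess of its top layer on $I$ is at most $q^{3m^*+4}\le q^7\sqrt N$. The two copies serve disjoint batches, so their two values of $hL(I)$ sum to at most $Opt_s(\sigma_1^t)$. With probability at least $1-2/N$, therefore,
$$X_{H_s}(\sigma_1^t)\le Opt_s(\sigma_1^t)+h+2hq^7\sqrt N.$$
The remaining event adds at most 2 to the expectation, and $hq^7=O(M^8\lambda^9)$. □

## 5. Combining the $H_s$ to get $P^*$.

In this section we construct $P^*$ and prove Theorem 2. Divide time into *epochs* of lengths $N=2^\lambda$, for $\lambda=1,2,\dots$. The epochs with $\lambda<\lambda_0$ use a fixed cache and contribute $O(1)$ faults in all.

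In a later epoch, call $s$ *small* if it is a power of 2 and $D_s\le\frac12\log\lambda$. Small values are admissible. Together they account for at most $2\sqrt\lambda$ machines, few enough that we can follow every one. The epoch uses the following *experts* $j$, each with a prior weight $\pi_j$ and a rate $\eta_j$.

| Expert | $\pi_j$ | $\eta_j$ |
|---|---|---|
| each listed machine for each small $s$, started in state 0 | $4^{-D_s}$ | $\sqrt{D_s/(\beta N)}$ |
| a fresh instance of $H_s$ for each admissible $s$ | $2^{-D_s}$ | $1/\sqrt N$ |
| an auxiliary prefetcher $Q$, by default a fixed cache | $1$ | $1/\sqrt N$ |

The prefetcher $Q$ is not restarted between epochs. There are at most $\lambda$ experts, and their priors sum to at most 2. Since $1/\beta\le\alpha\le D_s$, every rate is at most $\lambda/\sqrt N\le1/3$.

Let $X(t)$ and $X_j(t)$ count the faults of $P^*$ and of expert $j$ on the first $t$ requests of the epoch. Put
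$$w_j(t)=\pi_j(1+\eta_j)^{X(t)}(1-\eta_j)^{X_j(t)}.$$
For request $t+1$, prefetcher $P^*$ draws an expert with probability proportional to $\eta_jw_j(t)$ and uses its cache. This is a variant of the weighting with multiple rates of Gaillard, Stoltz, and van Erven [12]. It depends only on integer fault counts, which will matter in section 6.

For now we assume that all random draws are exact. Lemma 5 below shows that the implementation differs from this ideal algorithm in a given epoch with probability at most $N^{-2}$. That adds $O(1)$ expected faults in total. By the Borel–Cantelli lemma, it almost surely affects only finitely many epochs. So it suffices to analyze the ideal algorithm.

LEMMA 4. *For each epoch there is a random variable $Z\ge0$ with $\Pr(Z>z)\le e^{-z}$ such that, for all $t\le N$ and all $j$,*
$$X(t)\le(1+3\eta_j)X_j(t)+\frac2{\eta_j}\Big(\ln\frac2{\pi_j}+Z\Big).$$

*Proof.* Condition on the random bits of the experts. Let $x$ and $x_j$ indicate faults of $P^*$ and of expert $j$ at request $t+1$. Checking the four cases gives $w_j(t+1)\le w_j(t)(1+\eta_j(x-x_j))$. By the sampling rule, $\sum_j\eta_jw_j(t)(x-x_j)$ has conditional mean zero. So $\Phi(t)=\sum_jw_j(t)$ is a nonnegative supermartingale with $\Phi(0)\le2$.

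Let $Z=\max\{0,\max_t\ln(\Phi(t)/2)\}$. The maximal inequality for nonnegative supermartingales gives the tail bound. From $w_j(t)\le2e^Z$ we get
$$\frac{\eta_j}{1+\eta_j}X(t)\le\frac{\eta_j}{1-\eta_j}X_j(t)+\ln\frac2{\pi_j}+Z.$$
The lemma follows because $\eta_j\le1/3$. □

*Proof of Theorem 2.* Rounding $s$ up to a power of 2 multiplies $D_s$ by at most 4, so assume that $s$ is a power of 2. Write $D=D_s$. Consider any prefix of an epoch, and let $W$ be the number of faults of $P^*$ on that prefix minus its $Opt_s$. There are three cases.

*Case 1: $s$ is small.* After a relabeling of states, the best FSP for the prefix is one of the experts. It makes at most $\beta N$ faults. Lemma 4 gives
$$W\le3\sqrt{\beta DN}+2\sqrt{\beta N/D}\,(2D+1+Z).\tag{8}$$
Since $\mathbf EZ\le1$, we have $\mathbf EW=O(\sqrt{\beta DN})$.

*Case 2: $s$ is admissible but not small.* Apply Lemma 4 to the expert $H_s$, and then Theorem 1. This gives $\mathbf EW=O(2^{8D}\lambda^9\sqrt N)$. Here $\lambda<4^D$, so $\mathbf EW=O(2^{28D}\sqrt N/\lambda)$.

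*Case 3: $s$ is not admissible.* Then $\lambda<8D$, and $W\le N\le2^{4D}\sqrt N=O(2^{5D}\sqrt N/\lambda)$.

In all cases $\mathbf EW=O(\sqrt{\beta DN}+2^{28D}\sqrt N/\lambda)$. The epochs that meet $\sigma_1^n$ have $2^\lambda\le n+1$. Summing over them and using the superadditivity of $Opt_s$ proves (a).

For (b), the Borel–Cantelli lemma shows that almost surely $Z\le2\ln\lambda$ in all but finitely many epochs. In each late epoch let $s'$ be the largest small value. Then $\frac18\log\lambda<D_{s'}\le\frac12\log\lambda$, and for every fixed $s$ we eventually have $s'\ge s$. Applying (8) to $s'$ gives $W=O(\sqrt{\beta N\log\lambda})$ for every prefix of every late epoch. The sum over the epochs that meet $\sigma_1^n$ is $O(\sqrt{\beta n\log\log n})$, plus a finite amount from the early epochs. □

Applying Lemma 4 to the expert $Q$ gives $O(\sqrt N)$ expected extra faults per epoch. Together with Theorem 3, this proves Corollary 1.

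## 6. Constant-time prediction.

We now prove Theorem 3. Fix an epoch. If no $s$ is admissible, then $Q$ is the only expert and there is nothing to do. Otherwise $\alpha\le\lambda/8$. Put
$$b=\Big\lfloor\frac{\lambda}{4\lceil\log\alpha\rceil}\Big\rfloor,\qquad\text{so that}\qquad\frac\lambda\alpha\le8b\quad\text{and}\quad b=\Omega\Big(\frac{\lambda}{\log\lambda}\Big).$$
A string of at most $b$ requests fits in $\lambda/4$ bits. After each request we store a word containing the last $b$ requests. Any past string of at most $b$ requests is then available in constant time.

**Tables.** We use table lookup in the manner of [2]. For each admissible $s$ we store the sets $K(z)$ of all machines and two tables.

The first table is indexed by a machine, a state, and a string of at most $b$ requests. It returns the final state and the number of faults.

The second does the same for a vector of $s$ states. It returns the vector of final states and the $s$ fault counts, packed in fields of $\lceil\log(sb+1)\rceil$ bits. An entry has $O(\lambda)$ bits. Indeed $s\log2s\le\lambda$, and $s\log b=O(\lambda)$ because either $s\le\sqrt\lambda$ or $\log b\le2\log s$.

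Each table has at most $2^{2D_s}(b+1)N^{1/4}\le\lambda\sqrt N$ entries. All tables and initial data can be built in $\sqrt N\lambda^{O(1)}$ operations. We spread these over the $N/2$ requests of the preceding epoch.

**The work of the layers.** With the second table, all $s$ runs of a machine can be carried through a round in $O(h/b+s)$ operations. We add the packed counts as words and unpack them after every $s$ lookups. Computing an EW distribution on at most $M$ options and drawing from it takes $O(M\lambda)$ operations, as explained under "Precision" below. Since $M\lambda\le h/b$, a layer needs $O(h/b)$ operations per round.

By (4), a copy of $H_s$ can therefore process the round just ended and choose its next action in $O((\lambda/D_s)(h/b))$ operations. We give it $O(\lambda/D_s)$ operations in every period of $b$ requests, enough to finish within the first half of its waiting batch. The values $D_s$ grow geometrically from $D_1=\alpha$, so the total allowance per period is
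$$\sum_{s\text{ admissible}}O(\lambda/D_s)=O(\lambda/\alpha)=O(b).$$
This is constant work per request.

**Following the experts.** A *track* consists of a machine, a position in the sequence, the state at that position, and a fault count. We keep one track for each machine of each small $s$, and one for each copy of each $H_s$. A track of the second kind counts faults only in served batches and stops at the end of its round. Its lookups are split at batch boundaries.

There are $O(\sqrt\lambda)$ tracks, hence at most $b/4$. At each request we visit one track, in cyclic order, and advance it by $b$ requests or as far as it can go. A track that has caught up with the present never again lags by more than $b/4$.

When a copy of $H_s$ has chosen a new action, it finishes the previous round on its track with one lookup and installs the action, keeping the count. The track has at most $h$ requests to cover before the served batch. It receives at least $\lfloor2h/b\rfloor$ visits in the second half of the waiting batch, so it catches up in time. Until then, the requests that it has not processed are all in the waiting batch and do not affect its count.

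It follows that the current cache and the exact count $X_j(t)$ of any one expert can be found with $O(1)$ lookups.

**Drawing an expert.** We cannot recompute all weights at every request. We draw from slightly outdated weights and correct the draw by rejection.

Divide the epoch into *frames* of $\lambda^2$ requests. During a frame, for each expert $j$ in turn, we record the counts $X(t_j)$ and $X_j(t_j)$ at the current time $t_j$. We then build an alias table for the distribution proportional to $\eta_jw_j(t_j)$. Such a table is built in linear time and supports draws in constant time [22]. The work is $O(\lambda^2)$ per frame, and the table is used in the next frame. The first frame uses $t_j=0$.

When the table is in use, $t-t_j\le2\lambda^2$. With $\xi=4\lambda^3/\sqrt N$ we therefore have
$$1-\xi\le w_j(t)/w_j(t_j)\le1+\xi.$$
We draw $j$ from the table and accept it with probability $w_j(t)/((1+\xi)w_j(t_j))$. This probability depends only on $j$ and on two count differences of size at most $2\lambda^2$, so it can be tabulated in advance.

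An accepted draw has exactly the distribution required in section 5, and a draw is rejected with probability at most $2\xi$. We make at most seven attempts and use a fixed cache if all fail. The probability that this happens anywhere in the epoch is at most $N(2\xi)^7\le N^{-2}/2$.

**Precision.** Fault counts, losses, and rewards are stored exactly, as integers of $O(\lambda)$ bits over known denominators. To evaluate a set of weights, we compute their logarithms from precomputed constants, subtract the largest, and exponentiate. Exponentiation to $O(\lambda)$ bits takes $O(\lambda)$ word operations by scaling, a Taylor series, and repeated squaring.

In this way every probability used by the algorithm is realized with error at most $N^{-6}$. An epoch has $O(N)$ draws, each with at most $N$ outcomes. Couple each draw with its exact counterpart for as long as the two executions agree. Rounding then separates them with probability $O(N^{-4})$. Adding the probability of seven rejections, we obtain the statement used in section 5.

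LEMMA 5. *The implementation can be coupled with the ideal algorithm so that they choose the same caches throughout an epoch with probability at least $1-N^{-2}$.*

Every task above takes $O(1)$ operations per request in the worst case and ends by selecting a stored list of $k$ pages. This proves Theorem 3. □

## 7. Conclusions.

We have shown that constant-time prefetching is compatible with the best possible rate of convergence to the finite state optimum. For each $s\ge2$ and all large $n$, the worst-case expected excess of $P^*$ is $\Theta(\sqrt{(\alpha-k)s(\log s)/n})$, with absolute constants. No online prefetcher does better by more than a constant factor. For every $n$ the excess is at most $(2s)^{O(s\alpha)}/\sqrt n$.

The constants are large, and we make no claim of practicality. The bound (1) becomes nontrivial when $n$ is exponential in $D_s$, but its first term dominates only when $n$ is doubly exponential in $D_s$. Theorem 5 gives evidence that an exponential delay is unavoidable. It is open whether a constant-time prefetcher can reach the minimax rate after a singly exponential number of requests.

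## Appendix A. Proof of Theorem 4.

Let $k'=\min\{k,\alpha-k\}$. Choose a set $V$ of $k+k'$ pages and disjoint subsets $U_0,U_1\subset V$ of size $k'$. Put $K_y=V\setminus U_y$ and $p=k'/(k+k')$, so that $\beta/2\le p\le1/2$.

A *data letter* is uniform on $V$, and an *address letter* is uniform on $A$. All letters are independent. Every cache misses a data letter with probability at least $p$ and an address letter with probability at least $\beta$. Both $K_0$ and $K_1$ attain these values.

**A.1. Expected excess.** If $n\le s$, an FSP can follow the sequence without a fault, and a sequence of address letters gives expected excess at least $\beta$. So let $n>s$.

We use a sequence of *records*, cut off at length $n$. Each record has $r$ address letters followed by $w$ data letters. The address letters determine one of $\Gamma$ *classes*, each of probability at least $1/(2\Gamma)$. Let $\nu$ be the number of complete records.

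For a class $a$ and a position $i\le w$, look at the $i$th data letters of the complete records of class $a$. Let $Z_{a,i}$ be the number of them in $U_0$ minus the number in $U_1$. Put $y(a,i)=1$ if $Z_{a,i}>0$, and $y(a,i)=0$ otherwise. We construct below an FSP that holds $K_{y(a,i)}$ at position $i$ of each record of class $a$ and misses each address letter with probability $\beta$. In expectation it makes at least $\frac12\sum_{a,i}\mathbf E|Z_{a,i}|$ fewer faults than $Q$.

Each $Z=Z_{a,i}$ is a sum of $\nu$ independent symmetric variables with values in $\{-1,0,1\}$. Its variance $\mu$ is at least $\nu p/\Gamma$, and $\mathbf EZ^4\le\mu+3\mu^2$. Hölder's inequality gives
$$\mathbf E|Z|\ge\mu^{3/2}/(\mathbf EZ^4)^{1/2}\ge\tfrac12\min\{\mu,\sqrt\mu\}.$$
The expected saving is thus at least
$$\tfrac14\min\big\{w\nu p,\ \sqrt{w\nu p\cdot\Gamma w}\big\}.$$
Part (a) follows once we arrange that $w\nu\ge n/8$ and $\Gamma w=\Omega(D_s)$.

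*The case $s\ge8$.* We store about $\log s$ bits in the target of each transition, as in lower bounds on the VC dimension of automata [13]. Let $w=\lfloor\log(s/4)\rfloor$ and $u=2^w$. Define $r\ge2$ by $\alpha^{r-2}\le u<\alpha^{r-1}$, and let $v=\lfloor u/\alpha^{r-2}\rfloor$. The class of an address consists of its first letter modulo $v$ and its other $r-1$ letters. There are $\Gamma=v\alpha^{r-1}$ classes, with $u\alpha/2<\Gamma\le u\alpha$, and each has probability at least $1/(2\Gamma)$.

The FSP reads the address with a tree of at most $1+2u$ states, holding $K_0$. It then moves to a state named by the string $y(a,1)\cdots y(a,w)$. In a state named by a nonempty string with first bit $y$, it holds $K_y$ and then deletes that bit. When no bits remain, it returns to the root. There are $2u-2$ such strings, so the FSP has fewer than $4u\le s$ states.

A record has length $r+w\le2w+2\le4w<n$, so $w\nu\ge n/8$. Also $\Gamma w=\Theta(D_s)$.

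*The case $2\le s<8$.* Take $r=w=1$. Let $\tau$ be an involution of $A$ that exchanges $U_0$ with $U_1$ and fixes the other pages. The classes are the orbits of $\tau$, so $\Gamma\ge\alpha/2$ and both requirements hold. The FSP has two states. After any letter of class $a$ it holds $K_{y(a,1)}$, and initially it holds $K_0$.

To count its faults on address letters, condition on all data letters and on the classes of all address letters. This determines every cache that it uses. Each address letter is still uniform in its orbit, so $K_0$ and $K_1=\tau(K_0)$ miss it with the same conditional probability. The unconditional probability of a miss is therefore that of $K_0$, namely $\beta$. □

**A.2. Almost sure excess.** Use an infinite sequence of data letters. Without adding faults, we may assume that $Q$ always holds a $k$-subset of $V$. The variables
$$\zeta_t=\mathbf 1[Q\text{ faults at time }t]-\tfrac12\mathbf 1[\text{request }t\text{ is in }U_0\cup U_1]$$
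are bounded martingale differences with conditional variance at least $p/2$. Comparison with the better of $K_0$ and $K_1$ shows that $\sum_{t\le n}\zeta_t\le X_Q(\sigma_1^n)-Opt_1(\sigma_1^n)$.

Let $v_n\ge pn/2$ be the sum of the first $n$ conditional variances. Stout's law of the iterated logarithm [21] states that, for bounded martingale differences with $v_n\to\infty$, almost surely $\limsup_n\sum_{t\le n}\zeta_t/\sqrt{2v_n\ln\ln v_n}=1$. By Fubini's theorem, some fixed sequence satisfies part (b). □

## Appendix B. Proof of Theorem 5.

HYPOTHESIS H. *There are $\gamma>0$ and functions $f_d:\{0,1\}^d\times\{0,1\}^d\to\{0,1\}$, with Boolean formulas of size polynomial in $d$, that have the following property. For all large $d$ and all $\nu\le2^{\gamma d}$, no circuit of size $2^{\gamma d}$ distinguishes $(x_i,f_d(\kappa,x_i))_{i\le\nu}$ from $(x_i,y_i)_{i\le\nu}$ with advantage $2^{-\gamma d}$. Here the key $\kappa$, the inputs $x_i$, and the bits $y_i$ are independent and uniform.*

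See [7] for candidate weak pseudorandom functions of low depth with conjectured exponential security. Cryptographic hardness of learning automata goes back to Kearns and Valiant [15] and Pitt and Warmuth [20]. We adapt that approach to a single request sequence and to keys of length $\Theta(D_s)$.

**The sequence.** Take the parameters $r,w,\Gamma$ of section A.1 for $\lfloor s/C_0\rfloor$ states, where $C_0$ is a large constant. Put $d=\Gamma w=\Theta(D_s)$, and index the key bits by a class and a position.

Barrington's theorem [4] converts a formula of polynomial size into a list of polynomially many instructions. Each instruction names an input bit and two permutations of five points, and the bit selects one of them. The product of the selected permutations is the identity if the formula is false and a fixed 5-cycle if it is true. Fixing $x$ gives such a list for $f_d(\cdot,x)$ that names only key bits.

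We encode an instruction by three items: an address of the class of its key bit; $w$ pairs of permutations in a fixed binary code, with identity pairs at the irrelevant positions; and a letter saying whether it is the last instruction. The resulting *text* for $x$ has a length $\ell=d^{O(1)}$ that does not depend on $x$.

Let $\mu$ be the uniform distribution on $V$. Obtain $\mu_y$ from it by multiplying the probabilities in $U_y$ by $1-\epsilon$ and those in $U_{1-y}$ by $1+\epsilon$. Here $\epsilon\le1/4$ is the largest power of $1/2$ with $p/(16\epsilon)\ge\ell+3$. Put $T=1/(8\epsilon^2)$.

A pair $(x,y)$ yields a record consisting of the text for $x$, followed by $T$ independent letters from $\mu_y$. Each of these letters is followed by a flag, which is 0 except after the last. We concatenate $\nu=\lfloor2^{\gamma'd}\rfloor$ records, for a small constant $\gamma'>0$. The total length is $n=\nu(\ell+2T)$.

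**Pseudorandom labels.** Suppose $y=f_d(\kappa,x)$ in every record. The FSP of section A.1 can read an address and then step through the $w$ key bits of its class. With a constant factor more states, it can also read the permutation codes, track the image of one point, and respond to the flags. So an FSP with at most $s$ states knows $y$ at the end of each text.

This FSP holds $K_y$ before each letter from $\mu_y$, and a cache containing page 0 before each flag. Its expected number of faults per record is at most
$$\rho=\ell+1+pT(1-\epsilon).$$

**Random labels.** Now $y$ is independent of everything that precedes the $T$ letters. The relative entropy of $\mu_0$ and $\mu_1$ is $2p\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$. By Pinsker's inequality, before any of these letters the laws of the history under $y=0$ and $y=1$ have total variation distance at most $\sqrt{3T\epsilon^2/2}<1/2$.

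A cache $K$ misses a letter from $\mu_y$ with probability $\mu(V\setminus K)+(-1)^y\epsilon\phi(K)$, where
$$\phi(K)=\mu(U_1\setminus K)-\mu(U_0\setminus K)\in[-p,p].$$
Averaging over $y$ shows that $Q$ misses each such letter with probability at least $p(1-\epsilon/2)$. Its expected number of faults per record is therefore at least $pT(1-\epsilon)+p/(16\epsilon)\ge\rho+2$.

**The distinguisher.** Suppose $\mathbf E\,Excess_Q(s,\sigma_1^n)\le\nu/n$ for every sequence. With pseudorandom labels, $Q$ would then average at most $\rho+1$ faults per record. Its expected fault rates in the two cases would differ by at least $\nu/n=d^{-O(1)}$.

A circuit can build the sequence from the $\nu$ pairs, with exponentially small sampling error, run $Q$, and report whether $Q$ faults at a random position. Its random bits can be fixed by averaging. Its size is $n^{O(1)}\le2^{\gamma d}$ if $\gamma'$ is small enough, which contradicts Hypothesis H. Hence some sequence has expected excess greater than $\nu/n=D_s^{-O(1)}$, and $n\ge\nu=2^{\Omega(D_s)}$. □
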